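\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title[Observation complexity of inverse integer programming]{Observation Complexity of Exact Identification in Inverse Integer Linear Programming: Degree $\Theta(2^n)$ for $n$ Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Data-driven inverse optimization fits objective weights to observed optimal decisions. For integer linear programs (ILPs), explicit iteration bounds are known for fitting the data exactly. An exact fit can still decide wrongly at unobserved states. We ask how many well-chosen observations determine the optimal features for \emph{every} right-hand side. We consider bounded ILPs with $n$ variables and linear integer features, with noiseless observations and unique optimal features. Let $L$ be the encoding length of the constraint and feature matrices. For fixed $n$, we prove that $O(L^{2^{n+2}})$ observations suffice, and that a learner who does not know the weights can choose them adaptively in polynomial time. Conversely, for every $n\ge28$ there are instances with only three features that require $\Omega((L/\log L)^{2^{n-28}})$ observations, however they are chosen. The worst-case number of observations is therefore polynomial in $L$, with degree $2^n$ up to an absolute constant factor.
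\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization infers an objective from decisions that are known to be optimal \cite{AO,CMZ}. We study the forward problem
\begin{equation}\label{eq:forward}
\max_{x\in X(b)}\theta^\top Fx,\qquad X(b):=\{x\in\Z^n\mid Ax\le b\}.
\end{equation}
The constraint matrix $A$ and the feature matrix $F$ are known. The right-hand side $b$ is the state, and the true weight $\theta^*$ is unknown. An observation consists of a state and the feature vector that is optimal there under $\theta^*$.

Kitaoka \cite{K24} showed that gradient-based methods fit $N$ observations exactly after finitely many iterations, and made the iteration count explicit for ILPs in \cite{K26}. For \eqref{eq:forward}, the count comes from a Graver basis, a finite set of improving directions that works for all $b$ at once. The existence of such a set has a second consequence. The weights fall into finitely many classes, and two weights of one class decide alike at every state. Finitely many observations can thus determine all future decisions. We call this \emph{exact identification}.

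Weights are fitted in order to be used at new states, so one wants to know when an exact fit amounts to exact identification. The iteration bounds take $N$ as given and leave this open. One observation per Graver element is enough, but the Graver basis can be exponentially large in the encoding length $L$ of $(A,F)$, even for fixed $n$. We show that the true worst-case number is polynomial in $L$ for fixed $n$, and we determine its degree up to a constant factor.

\subsection*{Contributions}
We assume bounded feasible regions and a true weight whose optimal feature vector is unique at every state.
\begin{itemize}
\item For fixed $n$, some $O(L^{2^{n+2}})$ observations identify the true weight (Theorem~\ref{thm:upper}). A polynomial-time algorithm achieves this bound by choosing states adaptively (Theorem~\ref{thm:adaptive}).
\item For fixed $n\ge28$, some instances with three features and weights in the probability simplex require $\Omega((L/\log L)^{2^{n-28}})$ observations (Theorem~\ref{thm:lower}). This holds even if the states are chosen with knowledge of $\theta^*$. With two features, two observations always suffice.
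\item If one set of states must serve all weights, exponentially many states can be necessary already for $n=4$. If $n$ is part of the input, deciding whether two weights decide alike at all states is $\Pi_2^p$-complete (Proposition~\ref{prop:limits}).
\end{itemize}

We discuss earlier work in \S\ref{sec:related}, give the setting and the algorithm in \S\ref{sec:setup}, and state the results in \S\ref{sec:main} and \S\ref{sec:table}. The upper bounds are proved in \S\ref{sec:upper} and the lower bounds in \S\ref{sec:lower}.

\section{Related Work}\label{sec:related}

\paragraph{Guarantees in data-driven inverse optimization.}
Besides the iteration bounds of \cite{K24,K26}, there are finite mistake bounds in the online setting, for M-convex sets \cite{OS} and for general ILPs \cite{K26b}. There are also tight bounds on the probability of an error at a random state \cite{FMSM}. These results limit how often a learner errs. They do not tell it when no further error is possible.

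\paragraph{Equivalent cost vectors.}
For $F=I$, the classes of weights are the Gr\"obner cones of Sturmfels and Thomas \cite{ST}. Lemma~\ref{lem:cone} below is their description, adapted to features. They conjectured that the number of facets of such a cone is bounded in terms of $n$ alone. For $n=3$, cones with $6$ and $15$ facets appear in \cite{HM,HMS}, and \cite{HMS} records an announcement by Hall which implies that there is no such bound. Our concern is the growth in $L$. A large number of facets does not by itself give a lower bound on observations, since one observation can certify many facets.

\paragraph{Teaching and query learning.}
The number of observations needed for identification is a teaching dimension in the sense of \cite{GK}. For threshold functions on $\{0,\dots,k-1\}^n$ with fixed $n\ge2$, the teaching dimension has order $\log^{n-2}k$ \cite{SZ,CZ}. Its degree in the bit length is thus linear in $n$. The same is true of the bound in \cite{CHKM} on the vertices of a single integer hull. Our algorithm combines Heged\H{u}s's use of teaching sets as queries \cite{He} with the center-of-gravity method.

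\paragraph{Parametric integer programming.}
Kannan \cite{Ka} and Eisenbrand and Shmonin \cite{ES} partition the right-hand sides by recursing on flat directions. The bound of \cite{ES} on the number of parts has degree $2^{O(n\log n)}$. We also use flat directions, but we make different branches share them, by a parity argument in the spirit of Doignon, Bell and Scarf \cite{Do,Be,Sc}. We then count extreme rays by the reflection method of \cite{HL,CHKM}. The lower bound uses two devices of Nguyen and Pak: describing continued-fraction convergents by a universal quantifier \cite{NP1}, and encoding a union of polytopes with logarithmically many extra variables \cite{NP2}. It also uses a congruence for second-order recurrences familiar from Hilbert's tenth problem \cite{Ma}.

\paragraph{Positioning of this paper.}
The paper \cite{K26} bounds the computation needed to fit given data exactly. We bound, from both sides, the data needed for such a fit to be correct at every state.

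\section{Problem Setup and Algorithms}\label{sec:setup}

\begin{assumption}\label{as:ilp}
The matrix $A\in\Z^{p\times n}$ satisfies $\{x\in\R^n\mid Ax\le0\}=\{0\}$, and $F\in\Z^{d\times n}$. The states are all $b\in\Z^p$ with $X(b)\neq\emptyset$. The weight space is a set $\Theta\subseteq\R^d$.
\end{assumption}

Let $L$ be the total binary encoding length of $A$ and $F$. Let $a^*(\theta,b)$ be the set of vectors $Fx$ with $x$ optimal in \eqref{eq:forward}. A weight $\theta$ is \emph{generic} if $a^*(\theta,b)$ is a singleton at every state. Two weights are \emph{equivalent}, written $\theta\sim\theta'$, if $a^*(\theta,b)=a^*(\theta',b)$ at every state.

\begin{assumption}\label{as:generic}
The true weight $\theta^*\in\Theta$ is generic.
\end{assumption}

\begin{definition}
A set of states \emph{identifies} $\theta^*$ if every generic $\theta\in\Theta$ with $a^*(\theta,b)=a^*(\theta^*,b)$ on that set is equivalent to $\theta^*$. The least size of such a set is $N^*(\theta^*)$.
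\end{definition}

Thus any data set with fewer than $N^*(\theta^*)$ observations is fitted exactly by a weight that decides wrongly somewhere. An \emph{adaptive learner} knows $A$ and $F$, submits states $b$, and receives $a^*(\theta^*,b)$. It must output a vector of $\R^d$ equivalent to $\theta^*$.

Write $v^+$ for the componentwise positive part of $v$, and put $C:=n\cdot n!\,\max_{i,j}|A_{ij}|^n$. The next lemma is the conformal decomposition by the Graver basis of $[A\mid I]$, together with the standard bound on its entries.

\begin{lemma}[{\cite[Chapter~3]{Onn}; see \cite[\S6.5]{K26}}]\label{lem:graver}
Every $g\in\Z^n$ is a sum of vectors $g^i\in\Z^n$ with $\|g^i\|_\infty\le C$ and $(Ag^i)^+\le(Ag)^+$.
\end{lemma}

The set $X((Ag)^+)$ contains $0$, $g$ and all the summands $g^i$. Moreover,
\begin{equation}\label{eq:shift}
x,\ x+g\in X(b)\quad\Longrightarrow\quad x+X((Ag)^+)\subseteq X(b),
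\end{equation}
because the hypothesis says that $Ax+(Ag)^+\le b$.

Call $\theta$ \emph{regular} if $\theta^\top Fg\ne0$ for all $g\in\Z^n$ with $\|g\|_\infty\le C$ and $Fg\ne0$. Regular weights are generic. Indeed, if $x$ and $x+g$ are both optimal, then the numbers $\theta^\top Fg^i$ are nonpositive by \eqref{eq:shift} and sum to zero, so all $Fg^i$ vanish. Assumption~\ref{as:generic} therefore holds outside finitely many hyperplanes.

Define
\[
U(\theta):=\{g\in\Z^n\mid \theta^\top Fh\le0\text{ for all }h\in X((Ag)^+)\}.
\]
This set depends only on the equivalence class of $\theta$, since $g\in U(\theta)$ means $0\in a^*(\theta,(Ag)^+)$.

\begin{lemma}[cf.\ \cite{ST}]\label{lem:cone}
Let $\theta$ be generic. The cone generated by $FU(\theta)$ is pointed, and it is generated by the vectors $Fg$ with $g\in U(\theta)$ and $\|g\|_\infty\le C$. Let $E(\theta)$ contain one such $g$ for each extreme ray. For $\theta'\in\R^d$, the following are equivalent:
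\begin{enumerate}
\item[(i)] $\theta'\sim\theta$;
\item[(ii)] $a^*(\theta',(Ag)^+)=\{0\}$ for all $g\in E(\theta)$;
\item[(iii)] $\theta'^\top Fg<0$ for all $g\in E(\theta)$.
\end{enumerate}
In particular, $N^*(\theta^*)\le|E(\theta^*)|$.
\end{lemma}

\begin{proof}
For $g\in U(\theta)$, genericity gives $a^*(\theta,(Ag)^+)=\{0\}$. Hence $\theta^\top Fg<0$ unless $Fg=0$, and the cone is pointed. The summands of $g$ in Lemma~\ref{lem:graver} lie in $U(\theta)$, which gives the claim on generators. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are now immediate.

Assume (iii), and let $x$ be $\theta$-optimal in $X(b)$. For every $x'\in X(b)$, \eqref{eq:shift} gives $x'-x\in U(\theta)$. So $\theta'^\top F(x'-x)<0$ unless $Fx'=Fx$, and $a^*(\theta',b)=\{Fx\}$.
\end{proof}

Replacing $F$ by a maximal set of independent rows changes neither the available objectives $\theta^\top F$, $\theta\in\R^d$, nor the information in an observation. For the upper bounds we may thus assume $d\le n$ and $\Theta=\R^d$. Algorithm~\ref{alg} is stated in this form.

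\begin{algorithm}[ht]
\caption{Adaptive exact identification}\label{alg}
\begin{algorithmic}[1]
\STATE $Z\leftarrow[-1,1]^d$
\LOOP
\STATE Choose a regular rational $\theta$ such that every closed half-space not containing $\theta$ contains at most $2/3$ of the volume of $Z$
\STATE Compute $E(\theta)$ and submit the states $(Ag)^+$, $g\in E(\theta)$
\STATE If every observed feature vector is $0$, return $\theta$
\STATE Take an observed $a\ne0$ and set $Z\leftarrow\{\theta'\in Z\mid\theta'^\top a\ge0\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

A subscript $n$ indicates that the implied constant depends only on $n$.

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:ilp} and~\ref{as:generic},
\[
N^*(\theta^*)\le|E(\theta^*)|=O_n\bigl(L^{2^{n+2}-3}\bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
Under Assumptions~\ref{as:ilp} and~\ref{as:generic}, Algorithm~\ref{alg} returns a weight equivalent to $\theta^*$ after $O_n(L)$ rounds and $O_n(L^{2^{n+2}-2})$ observations. For fixed $n$ it can be implemented in polynomial time.
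\end{theorem}

\subsection{Lower bounds}

A pointed cone in the plane has at most two extreme rays, so $N^*(\theta^*)\le2$ when $d\le2$. Three features already force a degree of order $2^n$.

\begin{theorem}\label{thm:lower}
Let $n\ge28$, $k=2^{n-28}$ and $\ell\ge2$ be integers. There is an instance satisfying Assumptions~\ref{as:ilp} and~\ref{as:generic}, with $n$ variables, $O(2^n)$ constraints, three features and $\Theta$ the probability simplex, such that
\[
\ell\le L\le2^{O(n)}\ell\log\ell\qquad\text{and}\qquad N^*(\theta^*)\ge\ell^k-1=\Omega_n\bigl((L/\log L)^k\bigr).
\]
For this pair $(A,F)$, a randomized adaptive learner that succeeds with probability at least $2/3$ for every generic weight in $\Theta$ needs at least $(\ell^k-1)/3$ observations in the worst case.
\end{theorem}

For $\ell=2$, an instance of size $2^{O(n)}$ needs $2^{2^{n-28}}-1$ observations. Letting $\ell$ grow instead, and combining the three theorems, gives the degree.

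\begin{corollary}\label{cor:degree}
Let $\deg(n)$ be the infimum of all $\kappa$ such that $N^*(\theta^*)=O_n(L^\kappa)$ on the instances with $n$ variables satisfying Assumptions~\ref{as:ilp} and~\ref{as:generic}. For $n\ge28$,
\[
2^{n-28}\le\deg(n)\le2^{n+2}.
\]
The same bounds hold for the worst-case number of observations of the best adaptive learner.
\end{corollary}

\subsection{The roles of adaptivity and of the dimension}

\begin{proposition}\label{prop:limits}
Consider instances satisfying Assumption~\ref{as:ilp}.
\begin{enumerate}
\item[(a)] For $n=4$, $d=2$ and $\Theta$ the probability simplex, there are instances with $L\to\infty$ on which any single set of states that identifies every generic weight has $2^{\Omega(L)}$ elements.
\item[(b)] When $n$ is part of the input, deciding whether two given rational weights are equivalent is $\Pi_2^p$-complete, even for $d=2$.
\end{enumerate}
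\end{proposition}

\section{Comparison table}\label{sec:table}

Table~\ref{tab} compares these results with the bound that Lemma~\ref{lem:cone} gives directly.

\begin{table}[ht]
\caption{Observations for exact identification, for fixed $n$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Choice of states & Number of observations & Reference\\
\midrule
One set for all weights & at most $(2C+1)^n=2^{O_n(L)}$ & Lemma~\ref{lem:cone}\\
 & $2^{\Omega(L)}$ on some instances, $n=4$ & Proposition~\ref{prop:limits}\\
Best set for $\theta^*$ & $O_n(L^{2^{n+2}-3})$ & Theorem~\ref{thm:upper}\\
Adaptive & $O_n(L^{2^{n+2}-2})$ & Theorem~\ref{thm:adaptive}\\
Any, worst case, $n\ge28$ & $\Omega_n((L/\log L)^{2^{n-28}})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Upper bounds on the number of observations}\label{sec:upper}

In this section all implied constants depend only on $n$. We will color $E(\theta^*)$ so that $2g-g'\in U(\theta^*)$ whenever $g$ and $g'$ have the same color. Extremality then forces $g=g'$. Membership in $U(\theta^*)$ says that a certain polytope has no integer point, so we need a certificate of this fact with few parameters.

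\subsection{A certificate with fewer than $2^n$ directions}

We use the flatness theorem \cite{KL}. It provides a constant $\omega=\omega(n)$ with the following property. If $\Lambda$ is a lattice of rank between $1$ and $n$, and a convex body in its span contains no point of $\Lambda$, then some nonzero linear functional that is integral on $\Lambda$ varies by at most $\omega$ on the body.

\begin{proposition}\label{prop:cert}
There is an integer $R=R(n)$ with the following property. Let $B$ be an integer matrix of rank $n$ and $\beta$ an integer vector. Suppose that $Q=\{x\in\R^n\mid Bx\le\beta\}$ is bounded and has no integer point. Then one can choose $J\le2^n-1$ vectors $c_j\in\Z^n$ and integers $\eta_j$ such that:
\begin{enumerate}
\item[(a)] There is no pair $(x,r)\in Q\times\Z^n$ such that $c_j^\top r=c_j^\top x$ for all $j$ with $|c_j^\top x-\eta_j|\le R$.
\item[(b)] Suppose that $B$ has $O(1)$ rows and that $B$ and $\beta$ have $O(L)$ bits. Then the $c_j$ and $\eta_j$ have $O(L)$ bits. For fixed $B$, the list $(c_1,\dots,c_J)$ takes $O(L^{2^{n+1}-n-2})$ values as $\beta$ varies.
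\end{enumerate}
\end{proposition}

If $Q$ is empty, the empty list works, so let $Q\ne\emptyset$. For $x,y\in Q$ and $K\ge1$, put
\[
s(x):=\beta+\tfrac12\mathbf 1-Bx,\qquad \mathcal M(y):=\{z\in\R^n\mid|Bz|\le s(y)\},
\]
and write $x\preceq_Ky$ if $s(x)\le Ks(y)$. All entries of $s(x)$ are at least $1/2$. The set $y+\mathcal M(y)$ has no integer point, since $B$ and $\beta$ are integral. Directly from the definitions,
\begin{equation}\label{eq:dom}
x\preceq_Ky\quad\Longrightarrow\quad\mathcal M(x)\subseteq K\mathcal M(y)\ \text{ and }\ x-y\in K\mathcal M(y).
\end{equation}
Also, $x\preceq_Ky\preceq_{K'}y'$ implies $x\preceq_{KK'}y'$.

Given a finite list of pairs $(y_j,c_j)\in Q\times\Z^n$, define
\begin{align*}
W_K(x)&:=\operatorname{span}\{c_j\mid x\preceq_Ky_j\},\\
Y_k(K)&:=\{x\in Q\mid x\in\Z^n+W_K(x)^\perp,\ \dim W_K(x)\le k\}.
\end{align*}
Thus a point of $Y_k(K)$ agrees with an integer point in all directions that apply to it. The set $Y_k(K)$ shrinks when $K$ increases or the list is extended. Our goal is to make $Y_n(K)$ empty.

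Let $m$ be the power of two with $n<m\le2n$, and put $H:=2m^{n+1}$.

\begin{lemma}\label{lem:merge}
For every list, every $0\le k\le n$ and every $K\ge1$, there are at most $2^k$ points $y\in Y_k(K)$ such that each $x\in Y_k(HK)$ satisfies $x\preceq_Hy$ for one of them.
\end{lemma}

\begin{proof}
\emph{Step 1 (averaging).}
Let $x^1,\dots,x^q\in Y_k(qK')$, with $x^i\in r^i+W_{qK'}(x^i)^\perp$ and $r^i\in\Z^n$. Suppose that the $r^i$ are congruent modulo $q$. Let $\bar x$ and $\bar r$ be the averages, so that $\bar r\in\Z^n$. Since $s$ is affine and positive on $Q$, we have $x^i\preceq_q\bar x$. Hence $W_{K'}(\bar x)\subseteq W_{qK'}(x^i)$ for every $i$. It follows that $\dim W_{K'}(\bar x)\le k$ and $\bar x-\bar r\in W_{K'}(\bar x)^\perp$. Thus $\bar x\in Y_k(K')$.

\emph{Step 2 (reduction to $m^n$ points).}
Choose such an integer vector $r$ for each point of $Y_k(m^{n+1}K)\supseteq Y_k(HK)$, and partition this set by $r$ modulo $m$. In each nonempty part choose points $x^0,\dots,x^e$ that span its affine hull and whose simplex has at least half the supremum of the possible volumes.

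Replacing $x^i$ by another point $x$ of the part multiplies the volume by the absolute value of the $i$th barycentric coordinate of $x$. So these coordinates have absolute value at most $2$, and $s(x)\le2\sum_is(x^i)$. Repeat some of the $e+1\le m$ points to obtain exactly $m$, and let $\bar x$ be their average. Then $x\preceq_{2m}\bar x$ throughout the part, and $\bar x\in Y_k(m^nK)$ by Step~1.

\emph{Step 3 (reduction to $2^k$ points).}
Suppose that we have $T$ points of $Y_k(2K')$. For each such point $x$, the integer points of $x+W_{2K'}(x)^\perp$ form a coset of a primitive sublattice of rank at least $n-k$. They therefore meet at least $2^{n-k}$ of the $2^n$ classes modulo $2$. Among any $2^k+1$ of our points, two share a class.

Form such pairs until at most $2^k$ points are unpaired, and replace each pair by its midpoint. By Step~1 we get at most $(T+2^k)/2$ points of $Y_k(K')$, and each old point is $\preceq_2$ a new one. The excess $T-2^k$ is at least halved. Starting from Step~2 and doing this $n\log_2m$ times makes the excess less than $1$. The resulting points lie in $Y_k(K)$, and the accumulated factor is $2m\cdot m^n=H$.
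\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
We build the list in stages $k=0,\dots,n-1$. Before stage $k$ it has at most $2^k-1$ pairs and satisfies
\begin{equation}\label{eq:inv}
Y_{k-1}(H^k)=\emptyset,\qquad|c_j^\top z|\le w_k\quad\text{for all $j$ and all }z\in\mathcal M(y_j),
\end{equation}
where $w_0:=0$ and $w_{k+1}:=n\omega+nH^kw_k$. For $k=0$ take the empty list. At stage $k$, put $K=H^k$ and take the at most $2^k$ points $y$ of Lemma~\ref{lem:merge}. We add one pair $(y,c)$ for each of them.

\emph{Step 1 (the new direction).}
Let $W=W_K(y)$, computed from the list before this stage. By \eqref{eq:inv}, $\dim W=k$. Choose a basis $(c_j)_{j\in D}$ of $W$ with $y\preceq_Ky_j$ for $j\in D$.

Restrict the functionals $B_i/s_i(y)$ to $W^\perp$, where $B_i$ is the $i$th row of $B$. Choose a set $I$ of $n-k$ of them with the largest absolute determinant. This determinant is nonzero because $B$ has rank $n$. By Cramer's rule, each restricted functional is a combination of the chosen ones with coefficients in $[-1,1]$. Let $\sigma_i\in\{\frac12,1,2,4,\dots\}$ be largest with $\sigma_i\le s_i(y)$, and put
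\[
P:=\{z\in W^\perp\mid|B_iz|\le\sigma_i\text{ for }i\in I\}.
\]
Then $P/n\subseteq\mathcal M(y)$, so $y+P/n$ has no integer point.

The affine space $y+W^\perp$ contains an integer point, since $y\in Y_k(K)$. The flatness theorem therefore applies to the lattice $\Z^n\cap W^\perp$. It gives a nonzero functional on $W^\perp$, integral on this lattice, with absolute value at most $n\omega$ on $P$. The lattice is primitive, so the functional is the restriction of some $c\in\Z^n\setminus W$.

The vectors $B_i^\top$, $i\in I$, and $c_j$, $j\in D$, form a basis of $\R^n$. After subtracting integer multiples of the $c_j$ from $c$, we have
\begin{equation}\label{eq:c}
c=\sum_{i\in I}\lambda_iB_i^\top+\sum_{j\in D}\mu_jc_j,\qquad\sum_{i\in I}|\lambda_i|\sigma_i\le n\omega,\qquad0\le\mu_j\le1.
\end{equation}
The middle inequality holds because its left side is $\max_{z\in P}c^\top z$. Among the finitely many vectors of $\Z^n\setminus W$ of the form \eqref{eq:c}, we take the lexicographically first. By \eqref{eq:dom} and \eqref{eq:c}, $|c^\top z|\le n\omega+kKw_k\le w_{k+1}$ on $\mathcal M(y)$.

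\emph{Step 2 (progress).}
Suppose that $x\in Y_k(HK)$ for the extended list. Then the same holds for the old list, so $x\preceq_Hy$ for a new pair $(y,c)$. For the extended list, $W_{HK}(x)$ then contains both $c$ and the space $W$ attached to $y$. Its dimension exceeds $k$, a contradiction. This proves \eqref{eq:inv} for $k+1$.

\emph{Step 3 (conclusion).}
After the last stage, $Y_{n-1}(H^n)$ is empty. A point of $Y_n(H^n)$ would thus have $W_{H^n}(x)=\R^n$ and be an integer point of $Q$. So $Y_n(H^n)$ is empty too.

Put $\eta_j:=\lfloor c_j^\top y_j\rfloor$ and $R:=\lceil H^nw_n\rceil+1$. By \eqref{eq:dom}, $x\preceq_{H^n}y_j$ implies $|c_j^\top x-\eta_j|\le R$. A pair $(x,r)$ as in (a) would therefore put $x$ in $Y_n(H^n)$. This proves (a).

In the situation of (b), the points of $Q$ have norm $2^{O(L)}$. The size bounds follow from \eqref{eq:c} and $\sigma_i\ge1/2$. Given the earlier directions, a direction of stage $k$ is determined by $D$, $I$ and the $n-k$ numbers $\sigma_i$. Each $\sigma_i$ has $O(L)$ possible values. Finally, $\sum_{k<n}2^k(n-k)=2^{n+1}-n-2$.
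\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Write $E=E(\theta^*)$ and $U=U(\theta^*)$. The system $\theta^\top Fg\le-1$, $g\in E$, is feasible. It has $d\le n$ unknowns and coefficients of $O(L)$ bits. By Cramer's rule and scaling, it has an integer solution $\bar\theta$ of $O(L)$ bits. Lemma~\ref{lem:cone} gives $\bar\theta\sim\theta^*$, so $U=U(\bar\theta)$.

We give each $g\in E$ a color in three parts. The second and third parts are defined among the vectors that share the first.

\emph{Step 1 (rows and directions).}
The system $Ah\le(Ag)^+$, $\bar\theta^\top Fh\ge1$ has no integer solution. By the Doignon--Bell--Scarf theorem \cite{Do,Be,Sc}, some subsystem of at most $2^n$ inequalities has none. Let $I$ be the set of rows of $A$ in it. Write the system
\[
A_Ih\le(A_Ig)^+,\qquad\bar\theta^\top Fh\ge1,\qquad\|h\|_\infty\le C
\]
as $Bh\le\beta$. Proposition~\ref{prop:cert} gives directions $c_1,\dots,c_J$ and a vector $\eta\in\Z^J$. The first part of the color consists of $I$, the signs of $A_Ig$, and the list of directions. As $p\le L$, it takes $O(L^{2^n}\cdot L^{2^{n+1}-n-2})$ values.

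Fix this part. Then $B$ is fixed. There is also a fixed affine map $\beta(\cdot)$ that gives the right-hand side above for every $g\in\Z^n$ with the prescribed signs of $A_Ig$.

\emph{Step 2 (real solvability).}
For $t\in\{-R-1,\dots,R+1\}^J$, let $\Sigma_t(g,\eta)$ be the following system in $x\in\R^n$:
\[
Bx\le\beta(g),\qquad c_j^\top x-\eta_j\ \begin{cases}=t_j&\text{if }|t_j|\le R,\\ \ge R+1&\text{if }t_j=R+1,\\ \le-R-1&\text{if }t_j=-R-1.\end{cases}
\]
By Fourier--Motzkin elimination, its solvability is determined by the signs of $O(1)$ affine functions of $(g,\eta)$ with integer coefficients of $O(L)$ bits. Let $\Phi$ consist of these functions for all $t$, together with the functions $A_ig$, $i\in I$.

The second part of the color records, for each $\varphi\in\Phi$, the sign of $\varphi(g,\eta)$ and, if this is nonzero, the number $\lfloor\log_2|\varphi(g,\eta)|\rfloor$. It is constant on each face of the arrangement of the $O(L)$ hyperplanes $\varphi=0$ and $\varphi=\pm2^i$, $0\le i\le O(L)$, in $\R^{n+J}$. So it takes $O(L^{n+2^n-1})$ values.

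\emph{Step 3 (integer solvability of the equations).}
For each $t$, put $J_t:=\{j\mid|t_j|\le R\}$. Let $\xi_t(\eta)$ be the class of $(\eta_j+t_j)_{j\in J_t}$ in the group
\[
\Z^{J_t}\big/\{(c_j^\top r)_{j\in J_t}\mid r\in\Z^n\}.
\]
On the finitely many classes that occur, join $\xi\ne0$ to $2\xi$ whenever both occur. This graph has no loops, and each of its subgraphs has at most as many edges as vertices. It therefore has a proper $3$-coloring. The third part of the color records the color of $\xi_t(\eta)$ for every $t$. It takes $O(1)$ values.

The total number of colors is $O(L^{2^{n+2}-3})$.

\emph{Step 4 (reflection).}
Let $g,g'\in E$ have the same color, with vectors $\eta,\eta'$. Put $g'':=2g-g'$ and $\eta'':=2\eta-\eta'$. By Step~2, each $\varphi\in\Phi$ has the same sign at $(g'',\eta'')$ as at $(g,\eta)$. In particular, $A_Ig''$ has the prescribed signs.

Suppose that $g''\notin U$. Some $h\in X((Ag'')^+)$ then has $\bar\theta^\top Fh\ge1$. By Lemma~\ref{lem:graver} we may assume $\|h\|_\infty\le C$, so $Bh\le\beta(g'')$. Let $t_j$ be the integer $c_j^\top h-\eta_j''$ truncated to $[-R-1,R+1]$. Then $h$ solves $\Sigma_t(g'',\eta'')$. Hence $\Sigma_t(g,\eta)$ has a real solution $x$.

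Since $h$ is integral, $0=\xi_t(\eta'')=2\xi_t(\eta)-\xi_t(\eta')$. The classes $\xi_t(\eta)$ and $\xi_t(\eta')$ have the same color in Step~3, so $\xi_t(\eta)=0$. Thus some $r\in\Z^n$ satisfies $c_j^\top r=\eta_j+t_j=c_j^\top x$ for all $j\in J_t$. These are exactly the $j$ with $|c_j^\top x-\eta_j|\le R$, which contradicts Proposition~\ref{prop:cert}(a).

Therefore $g''\in U$. Now $2Fg=Fg'+Fg''$, and $Fg$ spans an extreme ray of the cone generated by $FU$. So $Fg'$ lies on that ray, and $g'=g$. Distinct elements of $E$ thus have distinct colors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

\begin{proof}
\emph{Step 1 (correctness and number of rounds).}
If the algorithm stops, then $\theta^*\sim\theta$ by Lemma~\ref{lem:cone}. Otherwise, at some submitted state, the unique optimal feature vector is $a\ne0$ for $\theta^*$ and $0$ for $\theta$. Then $\theta^\top a<0$, while $\theta'^\top a>0$ for all $\theta'\sim\theta^*$. The update therefore removes at least a third of the volume of $Z$ and no weight equivalent to $\theta^*$.

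By Lemma~\ref{lem:cone}(iii), the class of $\theta^*$ contains a cube of side $2^{-O(L)}$ around the vector $\bar\theta$ of the previous proof. After scaling, it contains such a cube inside $[-1,1]^d$. So there are $O(L)$ rounds. Theorem~\ref{thm:upper}, applied to $\theta$, bounds the observations in each.

\emph{Step 2 (choosing $\theta$).}
The polytope $Z$ has $O(L)$ inequalities of $O(L)$ bits. In fixed dimension its centroid can be computed in polynomial time. Each closed half-space containing the centroid contains a fraction at least $1/e>1/3$ of the volume \cite{Gr}. Since $Z\subseteq[-1,1]^d$ has volume at least $2^{-O(L)}$, all points within some distance $2^{-O(L)}$ of the centroid satisfy the volume condition of line~3. Adding $(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)$ to the centroid, for a small $\varepsilon$ of polynomial bit length, gives a regular such point.

\emph{Step 3 (computing $E(\theta)$).}
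Scale $\theta$ to be integral. A rational polyhedron $G\subseteq\R^n$ is disjoint from $U(\theta)$ exactly when the following holds:
\begin{quote}
for every $b\in\R^p$ such that $b\ge0$ and $b\ge Ag$ for some $g\in G\cap\Z^n$, there is $h\in\Z^n$ with $Ah\le b$ and $\theta^\top Fh\ge1$.
\end{quote}
By \cite[Theorem~4.2]{ES}, one can decide in polynomial time whether an integer program in a fixed number of variables is feasible for all right-hand sides in the projection of a rational polyhedron along a fixed number of integer coordinates. This covers the sentence above.

The set $E(\theta)$ corresponds to the vertices of
\[
V:=\operatorname{conv}\{Fg/(-\theta^\top Fg)\mid g\in U(\theta),\ \|g\|_\infty\le C,\ \theta^\top Fg\le-1\}.
\]
A linear inequality on the point $Fg/(-\theta^\top Fg)$ is a linear inequality on $g$. So binary search maximizes any rational linear function over $V$. With lexicographic tie-breaking it returns a vertex, and a further binary search returns a corresponding $g$.

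If $V\ne\emptyset$, keep the convex hull of the vertices found so far. Optimize over $V$ along each of its facet normals, and along both signs of each equation of its affine hull. Either a new vertex appears or the hull equals $V$. The dimension is fixed and $V$ has polynomially many vertices by Theorem~\ref{thm:upper}, so this takes polynomial time.
\end{proof}

\section{Lower bounds on the number of observations}\label{sec:lower}

We first build an ILP in which, whatever the state, the weights are compared only with vectors from a prescribed set $S$. We then make $S$ project onto $\ell^k$ points of a parabola.

\subsection{An ILP with prescribed comparisons}

Let $M\ge1$ be an integer. Let $\mathcal R=\{(w,u)\in\R^m\times\R^l\mid D(w,u)\le e\}$, where $D$ and $e$ are integral and $D(w,u)\le0$ has only the zero solution. Put
\[
S:=\{\delta\in\{0,\dots,M\}^m\mid\text{no }u\in\Z^l\text{ has }(\delta,u)\in\mathcal R\}.
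\]
We use the $2m+l+2$ variables $x=(t,z,s,w,u)$, where $t,s\in\Z$ and $z,w\in\Z^m$. The rows of $A$ are the linear forms
\begin{gather*}
-t,\qquad-s,\qquad t+s,\qquad D(w,u)-es,\\
-z_i,\qquad z_i-Mt,\qquad z_i+w_i,\qquad M(t+s)-z_i-w_i\qquad(1\le i\le m).
\end{gather*}
The system $Ax\le0$ forces in turn $t=s=0$, $z=0$ and $(w,u)=0$. So Assumption~\ref{as:ilp} holds.

Write $v(x)=(v_1,\dots,v_\nu):=(s,w,u)$, and define $\psi(x):=\sum_i(2C+1)^{\nu+1-i}v_i$. We consider objectives
\begin{equation}\label{eq:obj}
\psi(x)+\alpha^\top z-\kappa t,\qquad\alpha\ge0,\quad\|\alpha\|_1+|\kappa|\le1.
\end{equation}
For a state $b$, let $X^\circ(b)$ be the set of points of $X(b)$ at which $v$ is lexicographically largest.

\begin{lemma}\label{lem:gadget}
\leavevmode
\begin{enumerate}
\item[(a)] Every maximizer of \eqref{eq:obj} over $X(b)$ lies in $X^\circ(b)$.
\item[(b)] The values of $t$ on $X^\circ(b)$ form an interval $T$ of integers. For $t\in T$ there is a componentwise largest feasible $z=\zeta(t)$, and $\zeta_i(t)=\min\{\beta_i+Mt,\beta_i'\}$ for some integers $\beta_i,\beta_i'$. If $t,t+1\in T$, then $\delta(t):=\zeta(t+1)-\zeta(t)$ belongs to $S$.
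\item[(c)] If $\delta\in S$ and $g=(1,\delta,0,0,0)$, then $X((Ag)^+)=\{0,g\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\in X(b)\setminus X^\circ(b)$ and $x'\in X^\circ(b)$. Some summand $g$ of $x'-x$ in Lemma~\ref{lem:graver} has $v(g)$ lexicographically positive, and $x+g\in X(b)$ by \eqref{eq:shift}. Since $\|g\|_\infty\le C$, the lower terms of $\psi(g)$ cancel at most half of its leading term. So $\psi(g)>C$. The other terms of \eqref{eq:obj} change by at most $C$, so $x$ is not optimal.

(b) Once $v$ is fixed, the constraints bound $t$ and place each $z_i$ between a convex function of $t$ and the concave function $\zeta_i(t)$. Both functions are integral at integers. This gives the interval $T$ and the formula for $\zeta$, and it shows that $\delta:=\delta(t)\in\{0,\dots,M\}^m$.

Let $x\in X^\circ(b)$ be the point with coordinates $(t,\zeta(t))$, and let $g=(1,\delta,0,0,0)$. Then $x+g\in X(b)$. Suppose that $(\delta,u)\in\mathcal R$ with $u$ integral, and put $h=(0,0,1,\delta,u)$. The forms $t+s$, $z_i+w_i$ and $M(t+s)-z_i-w_i$ take the same values at $h$ as at $g$. All other forms are nonpositive at $h$. Thus $h\in X((Ag)^+)$, and $x+h\in X(b)$ by \eqref{eq:shift}. This point has a larger $s$ than $x$, a contradiction.

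(c) At this state $t,s\ge0$, $t+s\le1$ and $0\le z\le Mt$. If $t+s=1$, then $z+w=\delta$. The case $s=1$ gives $t=0$, $z=0$, $w=\delta$ and $(\delta,u)\in\mathcal R$, which is impossible. If $s=0$, then $(w,u)=0$, and $x$ is $0$ or $g$ according to the value of $t$.
\end{proof}

Consequently, an optimal $t$ maximizes $\alpha^\top\zeta(t)-\kappa t$ over $T$. The successive increments of this function are
\begin{equation}\label{eq:incr}
\alpha^\top\delta(t)-\kappa,
\end{equation}
and they are nonincreasing in $t$. Neither $T$ nor $\delta(t)$ depends on $(\alpha,\kappa)$.

\subsection{A parabola defined by few variables}

\begin{proposition}\label{prop:parabola}
Let $k$ be a power of two, $\ell\ge2$ an integer, and $P=\ell^k$. There are $M$ and $\mathcal R$ as above, with $m=3$ and $l=20+\log_2k$, such that
\[
\{(\delta_1,\delta_2)\mid\delta\in S\}=\{(\tau,P^2-\tau^2)\mid\tau=0,\dots,P-1\}.
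\]
The polytope $\mathcal R$ has $O(k)$ inequalities. Its coefficients and $M$ have $O(k^2\ell\log\ell)$ bits, and $M\ge2^\ell$.
\end{proposition}

\begin{proof}
The digits of $\delta_3$ will record a computation of $\tau^2$ in $k$ steps. The polytope $\mathcal R$ will detect an error in any step.

\emph{Step 1 (multiplication by a number below $\ell$).}
Put $q:=4P\ell$. Define $\pi_j\in\Z^2$, for $j\in\Z$, by
\[
\pi_0=(1,0),\qquad\pi_1=(1,1),\qquad\pi_{j-1}+\pi_{j+1}=(q+2)\pi_j.
\]
By induction, $\det(\pi_j,\pi_{j+1})=1$ and $\pi_j\equiv(1,j)\pmod q$. For $j\ge0$, the entries of $\pi_j$ lie in $[0,(q+2)^j]$ and the first is positive.

The cone $\mathcal C$ spanned by $\pi_0$ and $\pi_{\ell-1}$ is the union of the unimodular cones spanned by consecutive $\pi_j$. Its integer points are therefore the nonnegative integer combinations of $\pi_0,\dots,\pi_{\ell-1}$. We claim that for integers $0\le j<\ell$ and $1\le a\le2P$,
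\begin{equation}\label{eq:mult}
y,\ a\pi_j-y\in\mathcal C\cap\Z^2\quad\Longrightarrow\quad y\in\{0,\pi_j,\dots,a\pi_j\}.
\end{equation}
Take the linear functional with value $2$ at $\pi_j$ and $q+2$ at $\pi_{j+1}$. By the recurrence, it has value $q+2$ at $\pi_{j-1}$ and at least $q+2$ at every $\pi_i$ with $i\ne j$. Its value at $y$ is at most $2a<q+2$. So only $\pi_j$ occurs in $y$, and \eqref{eq:mult} follows.

In particular, $\pi_0,\dots,\pi_{\ell-1}$ are exactly the nonzero integer points of $\mathcal C$ that are not sums of two such points. Note also that $r\pi_j\equiv(r,rj)\pmod q$.

\emph{Step 2 (the computation).}
Put $G:=P^2(q+2)^\ell$ and $M:=G^{9k}-1$. Read the $9k$ digits of $\delta_3$ in base $G$, starting from the lowest, as $k$ records. Record $i$ is $(y,y',o,\tau_i,\rho_i)$, where $y,y'\in\Z^2$ and $o\in\Z^3$. Set $\tau_0=\rho_0=0$ and abbreviate
\[
j:=\tau_i-\ell\tau_{i-1},\qquad r:=\tau_i+\ell\tau_{i-1},\qquad f:=\rho_i-\ell^2\rho_{i-1}.
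\]
Call record $i$ \emph{valid} if:
\begin{enumerate}
\item $0\le j\le\ell-1$, $0\le f\le q-1$ and $y_1\ge1$;
\item $y$, $y'$ and $2Py-y'$ lie in $\mathcal C$;
\item $y_2=j+qo_1$, $y_1'=r+qo_2$ and $y_2'=f+qo_3$;
\item no $y''\in\Z^2$ satisfies $y''\in\mathcal C$, $y-y''\in\mathcal C$ and $1\le y''_1\le y_1-1$.
\end{enumerate}
Call $\delta$ valid if all its records are valid, $\delta_1=\tau_k$ and $\delta_2=P^2-\rho_k$.

Let $\delta$ be valid. By (1), $0\le\tau_i<\ell^i$ for all $i$, so $0\le r<2P$ in every record. By (1), (2), (4) and Step~1, $y$ is one of $\pi_0,\dots,\pi_{\ell-1}$. By (3) it is $\pi_j$. Next, \eqref{eq:mult} and (3) give $y'=r\pi_j$, and hence $f\equiv rj\pmod q$. Both numbers lie in $[0,q)$, so
\[
\rho_i-\ell^2\rho_{i-1}=rj=\tau_i^2-\ell^2\tau_{i-1}^2.
\]
By induction $\rho_i=\tau_i^2$. Thus $(\delta_1,\delta_2)$ is one of the required points.

Conversely, let $0\le\tau<P$. Take $\tau_i=\lfloor\tau/\ell^{k-i}\rfloor$, $\rho_i=\tau_i^2$, $y=\pi_j$, $y'=r\pi_j$, and the quotients $o$ determined by (3). All these numbers lie in $[0,G)$. They form a valid $\delta$ with $\delta_1=\tau$.

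\emph{Step 3 (detecting an error).}
Conditions (1)--(3) amount to $17$ linear inequalities. So a record can fail in $18$ ways: one of these inequalities is violated by at least $1$, or the vector $y''$ in (4) exists. The two final equations can fail in four ways.

Each of these $18k+4\le32k$ failures is the integer solvability of $O(1)$ linear inequalities in $15$ auxiliary variables with values in $[0,M]$. Eleven variables hold the consecutive digits from $\tau_{i-1}$ to $\rho_i$ (nine if $i=1$). Two hold the numbers formed by the lower and by the higher digits of $\delta_3$. Their ranges and one linear equation with $\delta_3$ determine these variables uniquely. The last two hold $y''$.

Index the failures by the vectors $\lambda^0\in\{0,1\}^{5+\log_2k}$, with repetitions so that every vector is used. Add variables $\lambda\in[0,1]^{5+\log_2k}$, and restrict $\delta$ and the $15$ shared auxiliary variables to $[0,M]$. Relax each inequality of failure $\lambda^0$ by a large constant times the Hamming distance from $\lambda$ to $\lambda^0$, which is affine in $\lambda$. Choose the constant so that the inequality holds on the whole box when this distance is at least $1$.

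Call the resulting polytope $\mathcal R$. Its integer points project exactly onto the invalid $\delta$, so $S$ is the set of valid $\delta$. The size bounds follow from $\log M=O(k^2\ell\log\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{Step 1 (the instance).}
Build $A$ from the polytope of Proposition~\ref{prop:parabola}. It has $2m+l+2=28+\log_2k=n$ columns and $O(2^n)$ rows. Take the three features
\[
Fx:=\bigl(\psi(x)+z_1,\ \psi(x)+z_2,\ \psi(x)-t\bigr).
\]
The size bounds of Proposition~\ref{prop:parabola} and the definition of $C$ give $\ell\le L\le2^{O(n)}\ell\log\ell$. For $\theta$ in the simplex, $\theta^\top Fx$ has the form \eqref{eq:obj} with $\alpha=(\theta_1,\theta_2,0)$ and $\kappa=\theta_3$.

Define points of the simplex, up to normalization, by
\[
\theta^*\propto(1,1,3P^2),\qquad\theta^\tau\propto\bigl(2\tau,\ 1,\ P^2+\tau^2-\tfrac12\bigr)\quad(1\le\tau<P).
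\]
By Lemma~\ref{lem:gadget}(b), every $\delta(t)$ has $\delta_1(t)<P$ and $\delta_2(t)=P^2-\delta_1(t)^2$. So the increment \eqref{eq:incr} is always negative for $\theta^*$. For $\theta^\tau$ it is a positive multiple of
\[
\tfrac12-(\tau-\delta_1(t))^2.
\]
No increment vanishes, so the optimal $t$ is unique. Since $\theta_1,\theta_2>0$, the optimal $z_1$ and $z_2$ are unique too, and $\psi$ is constant on $X^\circ(b)$. All these weights are therefore generic. By Lemma~\ref{lem:gadget}(c), applied to some $\delta\in S$ with $\delta_1=\tau$, we have $\theta^\tau\not\sim\theta^*$.

\emph{Step 2 (each observation excludes at most one weight).}
At any state, $\theta^*$ selects $t_0:=\min T$. The increments are nonincreasing, so $\theta^\tau$ selects a different feature vector only if $t_0+1\in T$ and $\delta_1(t_0)=\tau$. Each state thus separates $\theta^*$ from at most one $\theta^\tau$. Hence $N^*(\theta^*)\ge P-1$.

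\emph{Step 3 (randomized learners).}
Run a learner that makes at most $N$ observations with true weight $\theta^*$. By Step~2, some $\theta^\tau$ is separated from $\theta^*$ with probability at most $N/(P-1)$. Outside this event, the run with true weight $\theta^\tau$ and the same random choices is identical. So, given $\theta^\tau$, the learner outputs a weight equivalent to $\theta^*$ with probability at least $2/3-N/(P-1)$. This must be at most $1/3$, which gives $N\ge(P-1)/3$.
\end{proof}

\begin{remark}
The lower bound also holds for identity features and $\Theta=\R^n$. Give $z_3$ the weight $1/(4M)$ before normalizing. This changes the unnormalized increments by at most $1/4$, so their signs are unchanged, and it makes the optimal $x$ unique.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
(a) Take $m=1$, $l=0$ and the empty polytope $\mathcal R=\{w\mid0\le w\le-1\}$. Then $n=4$ and $S=\{0,\dots,M\}$. Use the features $(\psi+z,\psi-t)$, so that $L=O(\log M)$. The weights $\theta^j\propto(1,j+\frac12)$, $0\le j<M$, are generic by \eqref{eq:incr}.

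For $1\le j<M$, Lemma~\ref{lem:gadget}(c) gives $\theta^{j-1}\not\sim\theta^j$. A state separates these two weights only if some $\delta(t)$ equals $j$. By the formula for $\zeta$, at most one $\delta(t)$ lies strictly between $0$ and $M$. So at least $M-1$ states are needed.

(b) We claim that $\theta\not\sim\theta'$ exactly when, after possibly exchanging the two, some $g\in U(\theta)$ with $\|g\|_\infty\le C$ has $\theta'^\top Fg>0$. Such a $g$ separates the weights at the state $(Ag)^+$. Conversely, let $x$ be optimal for $\theta$ but not for $\theta'$ at some state. Lemma~\ref{lem:graver} gives a feasible $\theta'$-improving step $g$ from $x$ with $\|g\|_\infty\le C$, and $g\in U(\theta)$ by \eqref{eq:shift}. Membership in $U(\theta)$ is in coNP, so equivalence is in $\Pi_2^p$.

Deciding whether a formula in conjunctive normal form holds for all $\delta\in\{0,1\}^m$ and some $u\in\{0,1\}^l$ depending on $\delta$ is $\Pi_2^p$-complete \cite{St}. Take $M=1$, and let $\mathcal R$ be the part of the unit cube cut out by the clause inequalities. The sentence is true exactly when $S=\emptyset$. Use the features $(\psi+t,\psi-t)$, which have polynomial size. The weights $(1,0)$ and $(0,1)$ select $\max T$ and $\min T$, respectively. By Lemma~\ref{lem:gadget}(b) and (c), they are equivalent exactly when $S=\emptyset$.
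\end{proof}

\section{Conclusion}

For bounded ILPs with $n$ variables, linear integer features and a generic true weight, the worst-case number of noiseless observations needed to determine the optimal features at every right-hand side is polynomial in the encoding length, with degree $\Theta(2^n)$. For fixed $n$, an adaptive learner attains this order of degree in polynomial time. Three features suffice for the lower bound, so the cost of identification is not controlled by the number of unknown weights.

We have not optimized the constants in Corollary~\ref{cor:degree}, and our bounds do not determine $\deg(n)$ for small $n$. The hard instances have large coefficients and order $2^n$ constraints. Determining the degree for $O(n)$ constraints is left for future work.

\begin{thebibliography}{99}
\bibitem{AO} R.~K. Ahuja and J.~B. Orlin. Inverse optimization. \emph{Oper. Res.} 49, 2001.
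\bibitem{Be} D.~E. Bell. A theorem concerning the integer lattice. \emph{Stud. Appl. Math.} 56, 1977.
\bibitem{CMZ} T.~C.~Y. Chan, R.~Mahmood and I.~Y. Zhu. Inverse optimization: theory and applications. \emph{Oper. Res.} 73, 2025.
\bibitem{CZ} A.~Yu. Chirkov and N.~Yu. Zolotykh. On the number of irreducible points in polyhedra. \emph{Graphs Combin.} 32, 2016.
\bibitem{CHKM} W.~Cook, M.~Hartmann, R.~Kannan and C.~McDiarmid. On integer points in polyhedra. \emph{Combinatorica} 12, 1992.
\bibitem{Do} J.-P. Doignon. Convexity in cristallographical lattices. \emph{J. Geom.} 3, 1973.
\bibitem{ES} F.~Eisenbrand and G.~Shmonin. Parametric integer programming in fixed dimension. \emph{Math. Oper. Res.} 33, 2008.
\bibitem{FMSM} P.~Fatemi, H.~Maskan, S.~Sra and P.~Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
\bibitem{GK} S.~A. Goldman and M.~J. Kearns. On the complexity of teaching. \emph{J. Comput. System Sci.} 50, 1995.
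\bibitem{Gr} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{HL} A.~C. Hayes and D.~G. Larman. The vertices of the knapsack polytope. \emph{Discrete Appl. Math.} 6, 1983.
\bibitem{He} T.~Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{Proc. COLT}, 1995.
\bibitem{HM} S.~Ho\c{s}ten and D.~Maclagan. The vertex ideal of a lattice. arXiv:math/0012197.
\bibitem{HMS} S.~Ho\c{s}ten, D.~Maclagan and B.~Sturmfels. Supernormal vector configurations. arXiv:math/0105036.
\bibitem{Ka} R.~Kannan. Test sets for integer programs, $\forall\exists$ sentences. In \emph{Polyhedral Combinatorics}, DIMACS Series 1, 1990.
\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free convex bodies. \emph{Ann. of Math.} 128, 1988.
\bibitem{K24} A.~Kitaoka. Exact solution to data-driven inverse optimization of MILPs in finite time via gradient-based methods. arXiv:2405.14273, 2024.
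\bibitem{K26} A.~Kitaoka. Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs. arXiv:2607.22263, 2026.
\bibitem{K26b} A.~Kitaoka. Online inverse integer linear optimization via small-gradient skipping: constant regret and finite mistakes. arXiv:2609.09809, 2026.
\bibitem{Ma} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{NP1} D.~Nguyen and I.~Pak. Short Presburger arithmetic is hard. arXiv:1708.08179.
\bibitem{NP2} D.~Nguyen and I.~Pak. The computational complexity of integer programming with alternations. arXiv:1702.08662.
\bibitem{OS} T.~Oki and S.~Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682, 2026.
\bibitem{Onn} S.~Onn. \emph{Nonlinear Discrete Optimization}. European Mathematical Society, 2010.
\bibitem{Sc} H.~E. Scarf. An observation on the structure of production sets with indivisibilities. \emph{Proc. Natl. Acad. Sci. USA} 74, 1977.
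\bibitem{SZ} V.~N. Shevchenko and N.~Yu. Zolotykh. Lower bounds for the complexity of learning half-spaces with membership queries. \emph{Proc. ALT}, 1998.
\bibitem{St} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 1976.
\bibitem{ST} B.~Sturmfels and R.~R. Thomas. Variation of cost functions in integer programming. \emph{Math. Programming} 77, 1997.
\end{thebibliography}

\end{document}
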